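# Decentralized Learning in Ergodic Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Two teams with opposed interests control an unknown finite Markov chain that has bounded rewards and is irreducible under every stationary policy. Each team member is a learning automaton confined to one state. When that state is visited, the automaton is told the time and the total reward earned so far. If it shares the state with an opponent, it also sees that opponent's action. A scheme requiring no prior knowledge is given. If all automata use it, then with probability one the duality gap of the strategies in use at time $n$, under the average reward criterion, is at most $n^{-1/2+o(1)}$. In the worst case the exponent cannot be improved, even by a centralized learner. A variant of the scheme reaches any fixed accuracy in time polynomial in the largest mean hitting time and the number of actions. Learning against a hostile team is shown to be exponentially harder. There is a family of $N$-state chains, with hitting times $O(N)$, on some member of which any decentralized team is held a constant below the value for $e^{\Omega(N)}$ steps, with high probability.**

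## I. Introduction

Wheeler and Narendra [1] proposed to control an unknown Markov chain by placing a learning automaton at each state. An automaton never sees where its action sends the chain. It only reads a clock and a running total of reward when the chain comes back. They asked whether decision makers who know so little can act rationally as a group.

They singled out two situations in which group rationality has a clear meaning: identical payoffs and zero-sum payoffs. They treated the first for Markov chains, while the second had been treated for matrix games [2]. This paper treats the second for Markov chains, that is, for the ergodic stochastic games of Hoffman and Karp [3]. The argument of [1] rests on a common payoff that every automaton tends to increase. With two teams there is no such payoff, and simultaneous policy improvement can cycle even when the model is known [4].

Two results are proved.

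1) *Self-play is fast* (Theorem 3). Assume that the chain is irreducible under every stationary policy, that opponents sharing a state see each other's actions there, and that all automata use the scheme of Section IV. Then the current strategies, with no averaging of past strategies, have duality gap at most $n^{-1/2+o(1)}$ almost surely. When at most one team has a choice in each state, the information used is exactly that of [1].

2) *Learning against a hostile team can be exponentially slow* (Theorem 4). With this information, no scheme earns nearly the value against every opponent in polynomial time. This holds even if the opponents have no more information than the learners.

Automata of the type in [1] were applied to Markov games in [5], with pure equilibria as the goal. For a single team, regret bounds for learners placed at the states appear in [6], [7]. For zero-sum stochastic games, convergence has been obtained by letting one player adapt more slowly than the other [8], or by passing slowly updated value estimates between states [9]. Rates for the current strategies along a single trajectory were obtained by Cai *et al.* [10], roughly $n^{-1/9}$ in irreducible discounted games, and were improved by Zhang [11]. In [8]–[11] each player observes the whole state sequence but not the opponent's actions. Such uncoupled learning is slower than $n^{-1/2}$ already in matrix games [12].

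The closest result is that of Hait *et al.* [13], sharpened in [14]. It gives the rate $n^{-1/2}$, up to logarithms, for a matrix game with observed actions, which is the one-state case of our problem. We know of no earlier bound with this exponent for the current strategies in general ergodic stochastic games, even for a learner that sees the entire trajectory.

Several ingredients are borrowed. Playing the regularized saddle point of an accumulated payoff matrix is due to Cardoso *et al.* [15]. The logarithmic barrier, and the idea of controlling estimation error through ratios of strategies at different times, are used in [13]. Averaging simulated evaluations of past policies appears, for one team, in [16]. Products of two regenerative cycles were used to avoid ratio bias by Glynn [17].

The main new step is Theorem 2. In a chain, the matrix faced at one state is continually altered by learning at the others. Theorem 2 shows that the ratios can nevertheless be bounded at all states at once, although no value estimate passes between them.

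## II. Competitive Control of Markov Chains

Let $\Phi=\{1,\dots,N\}$ be the state space. State $i$ has a maximizing automaton $A_i^+$ with $m_i$ actions and a minimizing automaton $A_i^-$ with $m_i'$ actions. Either number may equal one. Let $K\ge2$ be an upper bound for all of them.

At time $t=1,2,\dots$ the two automata at the current state $i$ choose actions $a$ and $b$ simultaneously. A reward in $[0,1]$ and the next state are then drawn from a fixed law depending on $(i,a,b)$. The mean reward is $r^i(a,b)$ and the transition probabilities are $P(j\mid i,a,b)$.

*Assumption 1:* Every pure stationary choice of actions makes the chain irreducible.

Periodic chains are allowed. Under Assumption 1 there is a finite $H\ge2$ such that, after any history and under any behavior, the expected time to the next visit to any given state is at most $H$. To see this, start from a set $\{j\}$ and repeatedly adjoin each state from which every action pair enters the current set with positive probability. If this stopped short of $\Phi$, some pure stationary policy would keep the complement closed. Hence $j$ is visited within $N$ steps with probability bounded away from zero.

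A stationary policy $p=(x,y)$ consists of probability vectors $x^i$ and $y^i$ at each state. Its stationary distribution satisfies $\pi_i(p)\ge1/H$, because $1/\pi_i(p)$ is a mean return time. In particular $N\le H$. The average reward of $p$ is

$$J(p)=\sum_i\pi_i(p)\,(x^i)^{\top}r^iy^i, \tag{1}$$

and its *duality gap* is

$$G(p)=\max_{x'}J(x',y)-\min_{y'}J(x,y'). \tag{2}$$

The game has a value [3], and a stationary strategy always has a stationary best reply. Thus $G(p)\le\epsilon$ implies that each team's part of $p$ guarantees the value within $\epsilon$ against every opponent.

Let $\rho_p^i(a,b)$ and $\eta_p^i(a,b)$ be the expected reward and duration of an excursion that starts at $i$ with actions $(a,b)$, then follows $p$, and ends on returning to $i$. Define the *advantage matrix*

$$D_p^i=\rho_p^i-J(p)\,\eta_p^i . \tag{3}$$

Its entries are at most $H$ in absolute value, and $(x^i)^\top D_p^iy^i=0$. In terms of the relative values $h$ of $p$ [18],

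$$D_p^i(a,b)=r^i(a,b)-J(p)+\sum_jP(j\mid i,a,b)h(j)-h(i).$$

When this is averaged under any stationary policy $q=(x',y')$, the terms in $h$ cancel. This gives the familiar identity

$$\sum_i\pi_i(q)\,(x'^i)^\top D_p^i\,y'^i=J(q)-J(p). \tag{4}$$

With $\|p-q\|=\max_i(\|x^i-x'^i\|_1+\|y^i-y'^i\|_1)$, it follows that

$$|J(p)-J(q)|\le H\|p-q\|. \tag{5}$$

*Statement of the Problem:* On each visit to state $i$, the automata $A_i^\pm$ are told the current time and the sum of all earlier rewards. They then act and observe each other's action. They receive nothing else, and they do not know $N$, $H$, $r$ or $P$. Find a scheme under which the policy $p_n$ held by the automata at time $n$ satisfies $G(p_n)\to0$ as quickly as possible.

*Comments:*

i) If $m_i'=1$ for all $i$, this is the problem of [1], and $G(p)$ is the loss relative to an optimal policy.

ii) No scheme beats the order $n^{-1/2}$ in the worst case, as the standard two-point argument shows. Take one state and two maximizing actions, with Bernoulli rewards of means $1/2$ and $1/2\pm\epsilon$, where $\epsilon=1/(8\sqrt n)$. The two laws of the history have relative entropy at most $16n\epsilon^2=1/4$, and so total variation distance below $1/2$. The two expected gaps therefore sum to at least $\epsilon/2$, and one of them is at least $1/(32\sqrt n)$.

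## III. The Learning Approach

This section concerns the two automata at a single state, with $m$ and $m'$ actions.

*The Decision Rule:* For an $m\times m'$ matrix $Z$ and a number $\vartheta>0$, let

$$F(x,y)=x^\top Zy+\vartheta\sum_a\log x(a)-\vartheta\sum_b\log y(b). \tag{6}$$

This function is strictly concave in $x$ and strictly convex in $y$. It has a unique saddle point $(x,y)=S(Z,\vartheta)$ in the product of the open simplices. Put $w=x^\top Zy$. Multiplying the Lagrange conditions by $x(a)$ or $y(b)$ and summing determines the multipliers, and gives

$$(Zy)(a)=w+\vartheta\Big(m-\frac1{x(a)}\Big),\qquad (Z^\top x)(b)=w-\vartheta\Big(m'-\frac1{y(b)}\Big). \tag{7}$$

*Behavior Under Arbitrary Responses:* Let $0<\vartheta_1\le\vartheta_2\le\cdots$ and $Z_1=0$. Put $(x_k,y_k)=S(Z_k,\vartheta_k)$ and $w_k=x_k^\top Z_ky_k$. Suppose that $Z_{k+1}$ is obtained from $Z_k$ by adding $d_k/(x_k(a_k)y_k(b_k))$ to one entry $(a_k,b_k)$, where $d_k$ is any real number.

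Let $u$ range over the $m+m'$ ratios $x_{k+1}(a)/x_k(a)$ and $y_{k+1}(b)/y_k(b)$, and define

$$\xi_k=\max|u-1|,\qquad \kappa_k=\frac{|d_k|+K(\vartheta_{k+1}-\vartheta_k)}{\vartheta_{k+1}}.$$

**Theorem 1:**

a) If $\kappa_k\le1/4$, then $\xi_k\le4\kappa_k$.

b) If all coordinates of $x_j$ and $y_j$, $j\le k+1$, are at least $e^{-\lambda}$, then

$$\Big|w_{k+1}-\sum_{j\le k}d_j\Big|\le\sum_{j\le k}|d_j|\xi_j+2K\lambda\vartheta_{k+1}. \tag{8}$$

*Proof:* Drop the index $k$ and use primes for $k+1$. Let $u^+$ and $u^-$ be the ratios belonging to $a_k$ and $b_k$. By (7),

$$x^\top Zy'-x'^\top Zy=\vartheta\sum(u-1),\qquad x'^\top Z'y-x^\top Z'y'=\vartheta'\sum(u^{-1}-1).$$

The left sides add up to $d(u^+-u^-)$. Therefore

$$\vartheta'\sum\frac{(u-1)^2}{u}=d(u^+-u^-)+(\vartheta'-\vartheta)\sum(u-1).$$

The left side is at least $\vartheta'\xi^2/(1+\xi)$, and the right side is at most $2\vartheta'\kappa\xi$. Hence $\xi/(1+\xi)\le2\kappa$, which proves a).

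Let $\psi=F(x,y)$ be the saddle value. The saddle inequalities give

$$(F'-F)(x,y')\le\psi'-\psi\le(F'-F)(x',y).$$

The bilinear parts of the two bounds are $du^-$ and $du^+$. Thus

$$|\psi'-\psi-d|\le|d|\xi+K\lambda(\vartheta'-\vartheta).$$

Sum over the steps, and use $|\psi_1|\le K\lambda\vartheta_1$ and $|\psi_{k+1}-w_{k+1}|\le K\lambda\vartheta_{k+1}$. This proves b). ∎

*Comment:* The bound (8) is two-sided, like the equilibrium regret bounds of [15]. Both directions are used below.

## IV. Decentralized Learning by Two Teams

Section IV-A specifies the scheme. Section IV-B derives a deterministic property of its sample paths in ergodic games, and Section IV-C proves convergence.

### A. The Updating Procedure

All automata use one sequence $\theta_t$ such that

$$\theta_1\ge1,\qquad \theta_t/\sqrt t\ \text{ is nondecreasing},\qquad \theta_t/t\ \text{ is nonincreasing}. \tag{9}$$

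Fix a state, and let $t_1<t_2<\cdots$ be the times at which it is visited. Let $\rho_k$ be the reward earned at times $t_k,\dots,t_{k+1}-1$, and let $\eta_k=t_{k+1}-t_k$. Both are known at the state at time $t_{k+1}$. Put $\rho_0=\eta_0=0$. The response to the $k$th action pair is the determinant

$$\beta_k=\rho_k\eta_{k-1}-\rho_{k-1}\eta_k. \tag{10}$$

*The Algorithm:* The two automata keep identical copies of a matrix $Z$, initially zero. All probability vectors are initially uniform. At time $t_k$ the automata proceed as follows.

i) If $k\ge2$, they add $\beta_{k-1}/(\tilde x(a)\tilde y(b))$ to $Z(a,b)$. Here $a,b$ are the actions of the preceding visit, and $\tilde x,\tilde y$ are the vectors from which those actions were drawn.

ii) They compute $(x,y)=S(Z,\theta_{t_k})$. With $\gamma=1/(2\sqrt{t_k})$, they set

$$\tilde x(a)=(1-\gamma)x(a)+\frac{\gamma}{m_i},\qquad \tilde y(b)=(1-\gamma)y(b)+\frac{\gamma}{m_i'}. \tag{11}$$

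iii) They draw their actions independently from $\tilde x$ and $\tilde y$.

Nothing changes between visits. From now on, a subscript $t$ denotes the quantity held at global time $t$, after any update at that time. The policy in force is $p_t=(\tilde x_t,\tilde y_t)$, and $w_t^i=(x_t^i)^\top Z_t^iy_t^i$. The state index is omitted when a statement applies to every state. By (11),

$$\tilde x_t(a)\ge\max\Big\{\frac{x_t(a)}2,\ \frac1{2K\sqrt t}\Big\}, \tag{12}$$

and likewise for $\tilde y_t$.

*Comment:* Under a fixed policy $p$, the mean of (10) given the action pair $(a,b)$ is $D_p^i(a,b)/\pi_i(p)$ for $k\ge2$. The preceding excursion thus subtracts the unknown average reward, and it also compensates for the frequency of visits. As a result, $Z_t^i$ estimates

$$Q_t^i=\sum_{u\le t}D_{p_u}^i,$$

in which every state gives the same weight to each past policy.

### B. A Property of Ergodic Games

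An entry of $Z_t$ is unreliable if its row or column was once improbable. This is measured by

$$\underline x_t(a)=\min_{u\le t}\tilde x_u(a),\qquad \underline y_t(b)=\min_{u\le t}\tilde y_u(b).$$

The danger is that learning elsewhere may bring a long neglected action back into use. The proof of the next theorem shows that this can happen only to a limited extent.

**Theorem 2:** Let Assumption 1 and (9) hold. Let $1\le n_0\le n$ and $B\ge1$ satisfy $\theta_{n_0}\ge64HKB\sqrt{n_0}$. Consider a sample path on which, for every $t\in[n_0,n]$, every state is visited during $[t/2,t]$ and satisfies

$$|Z_t(a,b)-Q_t(a,b)|\le B\sqrt{\frac{t}{\underline x_t(a)\,\underline y_t(b)}}\quad\text{for all }a,b, \tag{13}$$

$$|w_t|+K\theta_t\le B\theta_t. \tag{14}$$

Then, with $R_0=\max\{2K\sqrt{n_0},\,16HB\}$,

$$G(x_n,y_n)\le\frac{2\big(\max_i|w_n^i|+K\theta_n\big)}{n}+\frac{4KB^2R_0^2}{\theta_n}. \tag{15}$$

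*Proof:* Put $\tau_t=\theta_t/t$, $M_t=Z_t-Q_t$ and $\bar J_t=t^{-1}\sum_{u\le t}J(p_u)$. Summing (4) shows that, for every stationary $q=(x,y)$,

$$\frac1t\sum_i\pi_i(q)\,(x^i)^\top Q_t^i\,y^i=J(q)-\bar J_t. \tag{16}$$

For $t\in[n_0,n]$, the hypothesis on visits and (9) imply that the parameter $\vartheta$ last used at any state lies in $[\theta_t/2,\theta_t]$.

*Step 1: Errors in terms of ratios.* Let $R$ be the least number such that

$$\frac{x_s(a)}{\tilde x_t(a)}\le R\Big(1+\frac{\tau_s}{\tau_t}\Big),\qquad \frac{y_s(b)}{\tilde y_t(b)}\le R\Big(1+\frac{\tau_s}{\tau_t}\Big) \tag{17}$$

for all states and actions, all $s\in[n_0,n]$ and all $t\in[1,n]$. It is finite by (12). Since $\tau$ is nonincreasing, (17) remains true with $\underline x_t$ and $\underline y_t$ in the denominators.

By (13) and the Cauchy–Schwarz inequality, any probability vectors $x,y$ satisfy

$$|x^\top M_ty|\le B\sqrt t\,\Big(\sum_a\frac{x(a)}{\underline x_t(a)}\Big)^{1/2}\Big(\sum_b\frac{y(b)}{\underline y_t(b)}\Big)^{1/2}. \tag{18}$$

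For $s,t\in[n_0,n]$ this gives

$$\frac{|x_s^\top M_ty_t|}{t}\le\frac{2BKR}{\sqrt t}\Big(1+\frac{\tau_s}{\tau_t}\Big)=2BKR\,\frac{\sqrt t}{\theta_t}(\tau_s+\tau_t)\le\frac{R(\tau_s+\tau_t)}{32H}.$$

Call the last quantity $e$. By symmetry, $|x_s^\top M_sy_t|/s\le e$ as well.

*Step 2: Ratios in terms of errors.* Let the maximizers of time $s$ play the minimizers of time $t$, so that $q=(x_s,y_t)$. At each state, (7) and (14) give

$$x_s^\top Z_ty_t\le B\theta_t-\frac{\theta_t}2\sum_a\frac{x_s(a)}{x_t(a)},\qquad x_s^\top Z_sy_t\ge-B\theta_s+\frac{\theta_s}2\sum_b\frac{y_t(b)}{y_s(b)}.$$

Apply (16) to this one policy $q$ at both times, and use $\pi_i(q)\ge1/H$. We obtain

$$J(q)-\bar J_t\le B\tau_t+e-\frac{\tau_t}{2H}\sum_{i,a}\frac{x_s^i(a)}{x_t^i(a)},$$

$$J(q)-\bar J_s\ge-B\tau_s-e+\frac{\tau_s}{2H}\sum_{i,b}\frac{y_t^i(b)}{y_s^i(b)}.$$

Subtraction eliminates $J(q)$:

$$\frac1{2H}\Big[\tau_t\sum_{i,a}\frac{x_s^i(a)}{x_t^i(a)}+\tau_s\sum_{i,b}\frac{y_t^i(b)}{y_s^i(b)}\Big]\le\bar J_t-\bar J_s+B(\tau_s+\tau_t)+2e.$$

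Add the same inequality with $s$ and $t$ exchanged. The terms $\bar J_s$ and $\bar J_t$ cancel, and all terms on the left are positive. Hence each ratio $x_s^i(a)/x_t^i(a)$ or $y_s^i(b)/y_t^i(b)$ is at most

$$\Big(4HB+\frac R4\Big)\Big(1+\frac{\tau_s}{\tau_t}\Big).$$

By (12), the inequalities (17) therefore hold for $t\ge n_0$ with $8HB+R/2$ in place of $R$. For $t<n_0$ they hold with $2K\sqrt{n_0}$. Minimality gives $R\le\max\{2K\sqrt{n_0},\,8HB+R/2\}$, so $R\le R_0$.

*Step 3: Arbitrary deviations.* We now have $x_n(a)\le2R_0\,\underline x_n(a)$ and $y_n(b)\le2R_0\,\underline y_n(b)$. By (7) and (18), every action $a$ satisfies

$$\begin{aligned}(Q_ny_n)(a)&\le|w_n|+K\theta_n-\frac{\theta_n}{2x_n(a)}+2BR_0\sqrt{\frac{Kn}{x_n(a)}}\\&\le|w_n|+K\theta_n+\frac{2KB^2R_0^2\,n}{\theta_n}.\end{aligned}$$

The second line follows by maximizing a quadratic in $x_n(a)^{-1/2}$. By (16), $J(x',y_n)-\bar J_n$ is at most half the right side of (15), for every $x'$. The same argument bounds $\bar J_n-J(x_n,y')$ for every $y'$. Adding the two bounds proves (15). ∎

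### C. Convergence of the Automata

Fix $n\ge1$ and $0<\delta<1$, and put $L=\log(HKn/\delta)$. The following estimate is proved in the Appendix.

**Lemma 1:** Let Assumption 1 and (9) hold, and let all automata use the scheme of Section IV-A. There is an absolute constant $C_1$ such that, with $\Lambda_1=(HKL)^{C_1}$, the following hold with probability at least $1-\delta$, simultaneously for all states and all $t\le n$.

a) If $t\ge\Lambda_1$, the state is visited during $[t/2,t]$.

b) Inequality (13) holds with $B=\Lambda_1$.

c) $|w_t|\le6K\theta_t\log(3Kn)+\Lambda_1\sqrt t$.

The principal result can now be stated.

**Theorem 3:** Let Assumption 1 hold, and let all automata use the scheme of Section IV-A with a sequence satisfying (9). There is an absolute constant $C_0$ with the following property. Put $\Lambda_0=(HKL)^{C_0}$, and let $n_0$ be the least integer $t\ge\Lambda_0$ with $\theta_t\ge\Lambda_0\sqrt t$ (infinity if there is none). Then, with probability at least $1-\delta$,

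$$G(p_n)\le\frac{14K\theta_n\log(3Kn)}{n}+\frac{\Lambda_0n_0}{\sqrt n}. \tag{19}$$

In particular:

a) If $\theta_t=\sqrt t\,\exp\sqrt{1+\log t}$, then with probability one, for all sufficiently large $n$,

$$G(p_n)\le\frac{15K\log(3Kn)\,\exp\sqrt{1+\log n}}{\sqrt n}=n^{-1/2+o(1)}.$$

b) If $\theta_t=t^{2/3}$, then $\Pr\{G(p_n)\le\epsilon\}\ge1-\delta$ for every $n$ exceeding a fixed polynomial in $H$, $K$, $1/\epsilon$ and $\log(1/\delta)$.

c) If $H,K,n,\delta$ are known and $\theta_t=\Lambda_0\sqrt t$, then $G(p_n)\le(HKL)^{O(1)}/\sqrt n$ with probability at least $1-\delta$.

*Proof:* If $n<n_0$, the right side of (19) exceeds one and there is nothing to prove. Otherwise, work on the event of Lemma 1. Since $\theta_t\ge\sqrt t$, conditions (13) and (14) hold with $B=\Lambda_1+7K\log(3Kn)$. Choose $C_0$ large enough that $\Lambda_0\ge64HKB$. Then Theorem 2 applies.

By Lemma 1 c), the first term of (15) is at most $14K\theta_n\log(3Kn)/n+2\Lambda_1/\sqrt n$. The second term is at most $(HKL)^{O(1)}n_0/\sqrt n$, with an exponent independent of $C_0$. Every state has been visited since time $n/2$, so (5) and (11) give $G(p_n)\le G(x_n,y_n)+4H/\sqrt n$. This proves (19) for sufficiently large $C_0$.

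For a), the sequence satisfies (9) because $\sqrt{1+z}-z/2$ is nonincreasing for $z\ge0$. Take $\delta=n^{-2}$. For a fixed chain, $\log\Lambda_0=O(\log\log n)$ and $n_0\le1+\exp((\log\Lambda_0)^2)$. Hence $\Lambda_0n_0=o(\exp\sqrt{\log n})$, and the Borel–Cantelli lemma gives the claim. For b), use $n_0=\lceil\Lambda_0^6\rceil$ in (19). For c), use $n_0=\lceil\Lambda_0\rceil$. ∎

*Comments:*

i) The sequences in a) and b) involve no property of the chain. In case a), almost surely every limit point of $p_n$ is a saddle point and $J(p_n)$ tends to the value. The saddle point need not be unique or pure.

ii) With the sequence in a), the choice $\delta=1/n$ gives $E[G(p_n)]\le n^{-1/2+o(1)}$ uniformly over chains with given $H$ and $K$. By Comment ii) of Section II, this exponent is optimal.

iii) For a single team, a) gives convergence to optimality with probability one, where [1] sought $\epsilon$-optimality. The scheme differs from that of [1], and no result of [1] is used in the proof.

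## V. A Hostile Team

A centralized player who sees the whole trajectory can earn nearly the value against any opponent after polynomially many steps [19]. One might hope for the same guarantee here. The following example rules it out for every decentralized scheme.

*The Chains:* Let $m$ be a positive multiple of 8 and let $\sigma\in\{0,1\}^m$. The chain $\Gamma_\sigma$ has $N=3m$ states $(j,0)$, $(j,+)$ and $(j,-)$, for $j=1,\dots,m$. It starts at $(1,0)$, and stage $m+1$ means stage $1$.

| State | Choice | Reward | Next state |
|---|---|---|---|
| $(j,0)$ | maximizer picks $a\in\{0,1\}$ | $0$ | $(j,+)$ with probability $3/4$ if $a=\sigma_j$ and $1/4$ if not; otherwise $(j,-)$ |
| $(j,+)$ | none | $1$ | $(j+1,0)$ |
| $(j,-)$ | minimizer pays or withholds | $1$ or $0$ | $(j+1,0)$ |

One lap takes $2m$ steps. Assumption 1 holds with $H=10m$ and $K=2$. Playing $\sigma$ and always withholding form a saddle point, so the value is $3/8$ per step.

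*The Minimizers' Rule:* Number the laps $k=0,1,\dots$. In lap $k$, the automaton at $(j,-)$ withholds exactly when the total reward reported to it exceeds

$$\frac{5mk}8+(j-1)-\frac{3m}8. \tag{20}$$

This rule uses only the clock and the running total. It needs no memory and does not depend on $\sigma$.

**Theorem 4:** Let the maximizing automata use any schemes based on the information of Section II. They may have unlimited memory, share random numbers, and know everything about the example except $\sigma$. For every $k\ge1$ there is a $\sigma$ such that, against rule (20), with probability at least $1-ke^{-m/32}$, each of the first $k$ laps of $\Gamma_\sigma$ earns exactly $5/16$ per step.

In particular, on some $\Gamma_\sigma$ the team stays $1/16$ below the value for $\lfloor e^{m/64}\rfloor$ laps, with probability at least $1-e^{-m/64}$.

*Proof:* Suppose that lap $l$ begins with total reward $5ml/8$. Rule (20) then withholds at the first $3m/8$ minus states visited in that lap, and pays at the rest. Call a lap *regular* if it visits at least $3m/8$ minus states. A regular lap earns exactly $5m/8$, so the next lap begins with total $5m(l+1)/8$.

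Draw $\sigma$ uniformly at random. Consider an auxiliary process in which the running total is reset to $5ml/8$ at the start of each lap $l$. Generate the transition out of $(j,0)$ in lap $l$ from an independent uniform variable $U_{j,l}$. Let $\mathcal H_j$ be generated by the random numbers of all automata, together with $\sigma_{j'}$ and $U_{j',l}$ for all $j'<j$ and all $l$.

We claim that the inputs and actions of the automaton at $(j,0)$, *over all laps*, are $\mathcal H_j$-measurable. Its visit times are deterministic. Because of the resets, each total it reads is determined by the rewards at earlier stages of the same lap. If the claim holds for the stages before $j$, the transitions and rewards at those stages are $\mathcal H_j$-measurable. The claim follows by induction on $j$.

The bit $\sigma_j$ is uniform and independent of $\mathcal H_j$. Hence, in any fixed lap, the conditional probability of visiting $(j,-)$ given $\mathcal H_j$ is $1/2$. The number of minus states in that lap is therefore binomial with parameters $m$ and $1/2$. By Hoeffding's inequality, the lap is irregular with probability at most $e^{-2m(1/8)^2}=e^{-m/32}$.

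With probability at least $1-ke^{-m/32}$, the first $k$ laps are all regular. On that event the resets change nothing, and the auxiliary and true processes coincide. The bound thus holds on average over $\sigma$, and hence for some $\sigma$. ∎

*Comments:*

i) On the same chains, Theorem 3 b) shows that self-play produces, in time polynomial in $m$ and with high probability, a strategy guaranteeing $3/8-\epsilon$ against every opponent, including (20).

ii) If each maximizer were also told the next state, a majority vote over $O(\log(m/\delta))$ laps would identify all of $\sigma$ with probability at least $1-\delta$. The exponential delay is therefore due to the information structure.

## VI. Conclusion and Comments

The information proposed in [1], together with the opponent's action at shared states, suffices for two opposed teams to learn a saddle point of any finite ergodic zero-sum game in self-play. They do so with the same worst-case exponent as a centralized learner. The same information does not allow one team to protect itself in polynomial time while it learns. Several questions remain.

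i) The powers of $H$ and $K$ in Theorem 3 are large and have not been optimized. Only the exponent of $n$ is claimed to be sharp.

ii) At a state where both teams have a choice, the scheme needs the opponent's action. The best rate without it, under the present information structure, is not determined here.

iii) Irreducibility enters through the excursion lengths and through the bound $\pi_i\ge1/H$ in Theorem 2. Chains in which a team can avoid a state are not covered.

iv) In Theorem 4 the minimizers prevent news of later stages from reaching earlier ones. It would be useful to know how little additional feedback restores polynomial learning against every opponent.

## Appendix

## Proof of Lemma 1

Below, $\Lambda$ denotes a quantity $(HKL)^C$, where the absolute constant $C$ may change from line to line. Since $HKL\ge4$, numerical factors are absorbed. Let $\mathcal F_t$ be the history up to arrival at the state occupied at time $t$, before actions are drawn. The policy $p_t$ is $\mathcal F_t$-measurable.

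We use Freedman's inequality [20] in the following form. If martingale differences are bounded in absolute value by $c$, and their conditional variances sum to at most a constant $v$, then their sum exceeds $\sqrt{2vz}+cz$ in absolute value with probability at most $2e^{-z}$.

### A. Slow Variation of the Policy

Put $\epsilon_0=e^{-10L}$. By Markov's inequality, a given state is missed for $\lceil2H\rceil$ steps with conditional probability at most $1/2$. Hence there is an integer $\ell\le\Lambda$ such that, after any history and under any behavior, a given state is missed in the next $\ell-1$ steps with probability at most $\epsilon_0$.

Let $E_t\in\mathcal F_t$ be the event that every block of $\ell$ consecutive instants within $[1,t]$ contains a visit to every state. Put $E=E_{n+\ell}$. Then $\Pr(E^c)\le(n+1)N\epsilon_0$, and part a) of the lemma holds on $E$.

Both products in (10) lie in $[0,\eta_k\eta_{k-1}]$, so $|\beta_k|\le\eta_k\eta_{k-1}$. Together with (12), this bounds the entries of $Z_t$ by $4K^2t^3$ in absolute value. By (7), on every sample path,

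$$x_t(a),\ y_t(b)\ \ge\ (3Kt)^{-3}. \tag{A.1}$$

The successive updates at one state have the form of Theorem 1, with $\vartheta_k=\theta_{t_k}$ and

$$d_k=\beta_k\,\frac{x_{t_k}(a_k)\,y_{t_k}(b_k)}{\tilde x_{t_k}(a_k)\,\tilde y_{t_k}(b_k)}.$$

By (9) and (12),

$$|d_k|\le4\eta_k\eta_{k-1},\qquad \kappa_k\le\frac{4\eta_k\eta_{k-1}}{\sqrt{t_k}}+\frac{K\eta_k}{t_k}.$$

Suppose that $\eta_{k-1},\eta_k\le2\ell$. Then

$$|d_k|\le\Lambda,\qquad \xi_k\le\Lambda/\sqrt{t_k}. \tag{A.2}$$

If $\kappa_k\le1/4$, the second bound is Theorem 1 a). If $\kappa_k>1/4$, then $t_{k+1}\le\Lambda$, and the bound follows from (A.1).

On $E_t$, every excursion completed by time $t+\ell$ has length at most $2\ell$, whatever happens after time $t$. An excursion completed during $(t,t+\ell]$ therefore began at a time at least $t/(2\ell+1)$. From (A.2) and (11) we conclude that on $E_t$, for every continuation of the history,

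$$\|p_u-p_t\|+\|(x_u,y_u)-(x_t,y_t)\|\le\Lambda/\sqrt t\qquad(t\le u\le t+\ell). \tag{A.3}$$

### B. Sums Over Excursions

Fix a state $i$ and omit its index. Write $c=(a,b)$ for an action pair. At the $k$th visit, let $q_k=p_{t_k}$, let $c_k$ be the pair drawn, and let $\mu_k(c)=\tilde x_{t_k}(a)\tilde y_{t_k}(b)$ be its conditional distribution.

Under a stationary policy, excursions longer than $\ell$ contribute at most $(\ell+H)\epsilon_0\le\Lambda/n$ to the expected reward or duration. Also, two processes whose action distributions differ by at most $\zeta$ in total variation at each step can be coupled to agree for $\ell$ steps, except with probability $\ell\zeta$.

Apply these facts first to two stationary policies. With (3) and (5), they give, entrywise,

$$|\rho_p-\rho_q|+|\eta_p-\eta_q|+|D_p-D_q|\le\Lambda\big(\|p-q\|+1/n\big). \tag{A.4}$$

Apply them next to the actual process and the process with the policy frozen at $q_k$, using (A.3). If $t_k\le n$ and $E_{t_k}$ holds, then

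$$\Big|E\big[\rho_k1\{\eta_k\le\ell\}\mid\mathcal F_{t_k},\,c_k=c\big]-\rho_{q_k}(c)\Big|\le\Lambda/\sqrt{t_k}. \tag{A.5}$$

The same holds with $\eta$ in place of $\rho$.

Now let $\nu_k$ be a probability vector on action pairs and let $V_k$ be a real number, both $\mathcal F_{t_k}$-measurable, with $|V_k|\le\ell+H$ on $E_{t_k}$. Put

$$W_k=\frac{\nu_k(c_k)}{\mu_k(c_k)},\qquad g_k=\max_c\frac{\nu_k(c)}{\mu_k(c)},\qquad g(t)=\max\big(\{1\}\cup\{g_k:t_k\le t\}\big).$$

By (12), $g(t)\le4K^2t$. We claim that on $E$, outside an event of probability at most $8K^2n^2\epsilon_0$,

$$\Big|\sum_{k:\,t_k\le t}V_k\big(W_k\rho_k-\langle\nu_k,\rho_{q_k}\rangle\big)\Big|\le\Lambda\sqrt{t\,g(t)}\qquad\text{for all }t\le n. \tag{A.6}$$

To prove this, fix $t\le n$ and a power of two $g$ with $1\le g\le8K^2t$. Define

$$X_k=1\{t_k\le t,\ E_{t_k},\ g_k\le g\}\;V_kW_k\,\rho_k1\{\eta_k\le\ell\}.$$

This variable is $\mathcal F_{t_{k+1}}$-measurable and vanishes for $k>t$. It satisfies $|X_k|\le\Lambda g$. Since

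$$E[W_k^2\mid\mathcal F_{t_k}]=\sum_c\frac{\nu_k(c)^2}{\mu_k(c)}\le g_k,$$

its conditional variance is at most $\Lambda g$. By Freedman's inequality, except with probability $\epsilon_0$,

$$\Big|\sum_k\big(X_k-E[X_k\mid\mathcal F_{t_k}]\big)\Big|\le\Lambda\big(\sqrt{tg}+g\big).$$

The right side is at most $\Lambda\sqrt{tg}$, because $g\le8K^2t$.

When the first indicator in $X_k$ equals one, (A.5) shows that $E[X_k\mid\mathcal F_{t_k}]$ is within $\Lambda/\sqrt{t_k}$ of $V_k\langle\nu_k,\rho_{q_k}\rangle$. These errors sum to at most $\Lambda\sqrt t$. Take a union bound over $t$ and $g$, and then select $g$ with $g(t)\le g<2g(t)$. On $E$, all indicators with $t_k\le t$ equal one, and (A.6) follows. The same proof gives (A.6) with $\eta$ in place of $\rho$.

### C. The Accumulated Responses

We use two choices of $\nu_k$.

*Case i):* $\nu_k$ is the point mass at a fixed pair $(a,b)$. Then $g(t)\le1/(\underline x_t(a)\,\underline y_t(b))$.

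*Case ii):* $\nu_k(a,b)=x_{t_k}(a)\,y_{t_k}(b)$. Then $g(t)\le4$ and $W_k\beta_k=d_k$.

Put $\bar\rho_k=\langle\nu_k,\rho_{q_k}\rangle$ and $\bar\eta_k=\langle\nu_k,\eta_{q_k}\rangle$. Let $k^*$ be the number of excursions completed by time $t\le n$. Write $\approx$ for equality on $E$ up to an error $\Lambda\sqrt{t\,g(t)}$.

Apply (A.6) to $\rho$ with $V_k=\eta_{k-1}$, and to $\eta$ with $V_k=\rho_{k-1}$. This gives the first of the relations

$$\sum_{k\le k^*}W_k\beta_k\ \approx\ \sum_{k<k^*}\big(\eta_k\bar\rho_{k+1}-\rho_k\bar\eta_{k+1}\big)\ \approx\ \sum_{k<k^*}\big(\eta_k\bar\rho_k-\rho_k\bar\eta_k\big).$$

The second holds because, by (A.3) and (A.4), $\bar\rho_k$ and $\bar\eta_k$ change by at most $\Lambda/\sqrt{t_k}$ from one visit to the next. By (3),

$$\eta_k\bar\rho_k-\rho_k\bar\eta_k=\eta_k\langle\nu_k,D_{q_k}\rangle-\bar\eta_k\big(\rho_k-J(q_k)\eta_k\big).$$

To bound the sum of the last terms, apply (A.6) twice more, now with $\mu_k$ as the weight vector, so that the importance ratio is one. Take $V_k=\bar\eta_k$ for $\rho$ and $V_k=J(q_k)\bar\eta_k$ for $\eta$. The centering terms cancel because $\langle\mu_k,D_{q_k}\rangle=0$, so the sum is at most $\Lambda\sqrt t$ in absolute value. We have shown that

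$$\sum_{k\le k^*}W_k\beta_k\ \approx\ \sum_{k<k^*}\eta_k\langle\nu_k,D_{q_k}\rangle. \tag{A.7}$$

In Case i), the left side of (A.7) is $Z_t(a,b)$. By (A.3) and (A.4), the $k$th term on the right is within $\Lambda/\sqrt{t_k}$ of $\sum_{t_k\le u<t_{k+1}}D_{p_u}(a,b)$. These intervals cover all but at most $3\ell$ instants of $[1,t]$, and each omitted instant contributes at most $H$. Hence $Z_t(a,b)\approx Q_t(a,b)$, which is part b).

In Case ii), (11) gives

$$|\langle\nu_k,D_{q_k}\rangle|=|\langle\nu_k-\mu_k,D_{q_k}\rangle|\le2H/\sqrt{t_k}.$$

Hence (A.7) yields $|\sum_{k\le k^*}d_k|\le\Lambda\sqrt t$. By (A.2), also $\sum_{k\le k^*}|d_k|\xi_k\le\Lambda\sqrt t$. Theorem 1 b), with $\lambda=3\log(3Kn)$ from (A.1), now gives part c).

Finally, (A.6) was used at most $4N(K^2+1)$ times. Since $N\le H$, the total probability of the exceptional events is at most

$$\big[(n+1)N+32N(K^2+1)K^2n^2\big]\epsilon_0\le66HK^4n^2\Big(\frac{\delta}{HKn}\Big)^{10}\le\delta.$$

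This completes the proof. ∎

## References

[1] R. M. Wheeler, Jr. and K. S. Narendra, "Decentralized learning in finite Markov chains," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 519–526, 1986.

[2] S. Lakshmivarahan and K. S. Narendra, "Learning algorithms for two-person zero-sum stochastic games with incomplete information," *Math. Oper. Res.*, vol. 6, pp. 379–386, 1981.

[3] A. J. Hoffman and R. M. Karp, "On nonterminating stochastic games," *Management Sci.*, vol. 12, pp. 359–370, 1966.

[4] J. van der Wal, "Discounted Markov games: Generalized policy iteration method," *J. Optim. Theory Appl.*, vol. 25, pp. 125–138, 1978.

[5] P. Vrancx, K. Verbeeck, and A. Nowé, "Decentralized learning in Markov games," *IEEE Trans. Syst., Man, Cybern. B*, vol. 38, pp. 976–981, 2008.

[6] E. Even-Dar, S. M. Kakade, and Y. Mansour, "Online Markov decision processes," *Math. Oper. Res.*, vol. 34, pp. 726–736, 2009.

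[7] I. A. Kash, L. Reyzin, and Z. Yu, "Slowly changing adversarial bandit algorithms are efficient for discounted MDPs," in *Proc. ALT*, 2024, arXiv:2205.09056.

[8] C. Daskalakis, D. J. Foster, and N. Golowich, "Independent policy gradient methods for competitive reinforcement learning," in *Proc. NeurIPS*, 2020, arXiv:2101.04233.

[9] M. O. Sayin, K. Zhang, D. S. Leslie, T. Başar, and A. Ozdaglar, "Decentralized Q-learning in zero-sum Markov games," in *Proc. NeurIPS*, 2021.

[10] Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng, "Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback," in *Proc. NeurIPS*, 2023, arXiv:2303.02738.

[11] Y. Zhang, "Fast last-iterate convergence in zero-sum Markov games with bandit feedback," arXiv:2610.05968, 2026.

[12] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet, "The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," in *Proc. ICML*, 2025, arXiv:2604.16087.

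[13] S. Hait, P. Li, H. Luo, and M. Zhang, "Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions," arXiv:2605.09363, 2026.

[14] Y. Zhang, "Minimax last-iterate convergence in matrix games with observed actions," arXiv:2609.34656, 2026.

[15] A. R. Cardoso, J. Abernethy, H. Wang, and H. Xu, "Competing against equilibria in zero-sum games with evolving payoffs," arXiv:1907.07723, 2019.

[16] J. N. Tsitsiklis, "On the convergence of optimistic policy iteration," *J. Mach. Learn. Res.*, vol. 3, pp. 59–72, 2002.

[17] P. W. Glynn, "Stochastic approximation for Monte Carlo optimization," in *Proc. Winter Simulation Conf.*, 1986.

[18] R. A. Howard, *Dynamic Programming and Markov Processes.* Cambridge, MA: M.I.T. Press, 1960.

[19] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu, "Online reinforcement learning in stochastic games," in *Proc. NeurIPS*, 2017.

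[20] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.
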